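# TRAPPED RESIDUALS AND WEIGHTED DATA SELECTION: A SHORT PROOF OF $F_w(d,n)=1+(2d-n)/d$ FOR $3d/2\le n\le 2d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F_w(d,n)$ be the worst-case risk ratio of the minimum-norm least-squares learner trained on the best weighted selection of $n$ points of a dataset in $\mathbb R^d\times\mathbb R$. It is known that $F_w(d,n)=1+(2d-n)/d$ for $3d/2\le n\le 2d$. The two existing proofs, by Korea Superintelligence Labs and by Liu and Wang, are inductions over several geometric branches. We give a short proof of the same theorem. One lemma removes the weights from the problem: it suffices to find a short residual vector that no other residual vector matches or beats, in absolute value, on each of $n$ chosen coordinates. One extremal choice then yields a subspace spanned by disjointly supported vectors, from which the vector and the coordinates are read off. Beyond linear algebra and calculus, only Carathéodory's theorem for cones is used. The proof needs no whitening, positive bases or recursion for the risk, and no separate argument for zero residuals or rank-deficient data.

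## 1. Introduction

**1.1. The selection problem.** Let $D=\{z_i=(x_i,y_i)\}_{i=1}^N$ be a finite multiset in $\mathbb R^d\times\mathbb R$, called a *dataset*. Put
$$\ell_i(w)=(\langle w,x_i\rangle-y_i)^2,\qquad L_D=\frac1N\sum_i\ell_i,\qquad L_D^*=\min_w L_D(w).$$
A *selection with budget $n$* is a convex combination $F$ of at most $n$ of the losses $\ell_i$. Given $F$, the *minimum-norm ERM* returns the minimiser $A^*(F)$ of least Euclidean norm. The quantities of interest are
$$L_D^*(n;A^*)=\inf_F L_D\big(A^*(F)\big),\qquad F_w(d,n)=\sup_D\frac{L_D^*(n;A^*)}{L_D^*},\tag{1}$$
where $0/0$ is read as $1$, and $c/0$ as $\infty$ for $c>0$.

**1.2. What is known.** Hanneke, Moran, Shlimovich and Yehudayoff [1, Theorem 8] showed that $F_w(d,n)$ is infinite for $n<d$, is $d+1$ at $n=d$, and is $1$ for $n\ge2d$. The remaining budgets form Question 2 of their open problem [2]. Zhang [3] gave a lower bound for all of these budgets and conjectured that it is sharp. He confirmed this for $n=2d-1$ and for $(d,n)=(3,4)$ and $(4,5)$; his revised text adds $(4,6)$.

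The conjecture was proved for $n\ge 3d/2$ by Korea Superintelligence Labs [4] and by Liu and Wang [5]. The latter also report a full Lean verification of this range, and settle the cell $(5,6)$.

**1.3. Results.** We reprove the main theorem of [4] on its whole range.

**Theorem 1** (Theorem A). *Let $d\ge1$ and $n$ be integers with $3d/2\le n\le 2d$. Then*
$$F_w(d,n)=1+\frac{2d-n}{d}.$$

The upper bound takes three steps. Lemma 3 replaces the search for weights by a condition on coordinates, which we call *trapping*. Proposition 7 spends part of the budget to confine the residual vector to a subspace with a disjointly supported basis. Section 5 spends the rest on one or two points per basis vector.

*Only the proof is new.* The statement and the lower-bound example belong to [3, 4, 5]. The argument below is self-contained and has not been machine-checked.

*Smaller budgets are not treated.* Some restriction on $n$ is needed, since $F_w(4,5)=2$ by [3], whereas the formula would give $7/4$.

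**1.4. The earlier proofs.** The proof in [4] reduces to full rank, whitens the data, and takes a smallest positively spanning set of gradients. It then has four branches: exact recovery, a circuit, a zero residual, and a positive basis of maximal size. The last relies on the classification of such bases. Each branch constructs its own weights, and two of them project the data and lift a selection back. The resulting two-parameter recursion is solved by induction.

The proof in [5], as outlined in its main text, is an induction on the dimension with three branches. These are exact recovery, an anchor followed by projection and lifting, and independent lines. The lines arise when the smallest exact-recovery certificate has the largest possible size.

We keep two ideas from these proofs: a positive relation among three or more gradients lowers the dimension cheaply, and independent lines can be handled one at a time. The rest is replaced as follows.

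- Weights are constructed once, in Lemma 3. After that, combining two partial selections means taking the union of two index sets, so there is nothing to lift.
- We never ask how many points exact recovery requires. Steinitz's theorem and the theory of positive bases give way to one short claim, applied twice.
- Every remaining dimension is charged $n/d$ points. This reduces the recursion and its arithmetic to a single rounding.

## 2. Preliminaries

**2.1. Residual vectors.** Fix a dataset $D$ and write $[N]=\{1,\dots,N\}$. The *residual vector* of a predictor $w$ is
$$v(w)=(\langle w,x_i\rangle-y_i)_{i\in[N]}\in\mathbb R^N,$$
so that $\ell_i(w)=v(w)_i^2$. The residual vectors form an affine subspace $V$. Let $r$ be the point of $V$ nearest the origin, and let $U_0=V-r$ be its space of directions. Then
$$r\perp U_0,\qquad \dim U_0\le d,\qquad L_D^*=\|r\|^2/N.\tag{2}$$
Nothing is assumed about the rank of the features or the entries of $r$.

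**2.2. Trapping.**

**Definition 2.** A set $T\subseteq[N]$ *traps* $p\in V$ if $p$ is the only $v\in V$ with $|v_i|\le|p_i|$ for all $i\in T$.

**Lemma 3.** *Let $n\ge1$. If a set $T$ of at most $n$ indices traps $p$, then $L_D^*(n;A^*)\le\|p\|^2/N$.*

*Proof.* Enlarging $T$ preserves trapping, so assume $T\ne\varnothing$. No nonzero $u\in U_0$ vanishes on $T$, since $p+u$ would violate Definition 2. Hence the sets
$$Q_\varepsilon=\{v\in V: v_i^2\le p_i^2+\varepsilon\ \text{ for all } i\in T\},\qquad\varepsilon>0,$$
are compact. They decrease to $\{p\}$ as $\varepsilon\downarrow0$.

Let $q=q(\varepsilon)$ maximise $\prod_{i\in T}(p_i^2+\varepsilon-v_i^2)$ over $v\in Q_\varepsilon$. The product is positive at $p$, so every factor is positive at $q$, and $q$ is interior to $Q_\varepsilon$ relative to $V$. Differentiating the logarithm of the product gives
$$\sum_{i\in T}\alpha_iq_iu_i=0\quad\text{for all }u\in U_0,\qquad\text{where }\ \alpha_i=\frac1{p_i^2+\varepsilon-q_i^2}>0.$$
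Thus $\sum_T\alpha_i(q_i+u_i)^2=\sum_T\alpha_iq_i^2+\sum_T\alpha_iu_i^2$, and $q$ is the unique minimiser of $\sum_T\alpha_iv_i^2$ on $V$. So every minimiser of the selection $F=\sum_T\alpha_i\ell_i\big/\sum_T\alpha_i$ has residual vector $q$. In particular $L_D^*(n;A^*)\le\|q(\varepsilon)\|^2/N$. Finally, $q(\varepsilon)\to p$ as $\varepsilon\downarrow0$. □

**2.3. Cones.** We use Carathéodory's theorem in the following textbook form.

**Lemma 4** (Carathéodory). *A nonnegative combination of finitely many vectors is a strictly positive combination of a linearly independent, possibly empty, subfamily of them.*

*Proof.* Take a nonnegative representation with the fewest terms. If its vectors satisfied a nontrivial linear relation, adding a suitable multiple of that relation would remove a term and keep all coefficients nonnegative. □

## 3. The lower bound

The example below is the one used in [5] and, up to signs, in [4]. It belongs to a family from [3].

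**Proposition 5.** *If $d\le n\le2d$, then $F_w(d,n)\ge1+(2d-n)/d$.*

*Proof.* Let $D$ consist of the points $(e_l,1)$ and $(e_l,3)$ for $l=1,\dots,d$. Then
$$L_D(w)=1+\frac1d\sum_{l=1}^d(w_l-2)^2,\qquad L_D^*=1.$$
Suppose a selection $F$ gives positive weight to $n_l\in\{0,1,2\}$ points with feature $e_l$. Since $F$ is a sum of functions of single coordinates, $w=A^*(F)$ is computed coordinatewise. If $n_l=0$ then $w_l=0$, and if $n_l=1$ then $w_l\in\{1,3\}$. In every case $(w_l-2)^2\ge2-n_l$. Summing and using $\sum_l n_l\le n$ gives $L_D(w)\ge1+(2d-n)/d$. □

## 4. A smallest affordable subspace splits

Return to an arbitrary dataset, with the notation of §2.1. Assume that $\rho=n/d$ lies in $[3/2,2]$. For $S\subseteq[N]$ put
$$K(S)=\{u\in U_0:\ |r_i+u_i|\le|r_i|\ \text{ for all }i\in S\}.$$
These are the displacements from $r$ that increase no loss indexed by $S$.

**Definition 6.** A set $S$ is *affordable* if $K(S)$ is a linear subspace and
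$$|S|+\rho\dim K(S)\le n.\tag{3}$$

The empty set is affordable, because $K(\varnothing)=U_0$ has dimension at most $d$.

**Proposition 7.** *Let $S$ be an affordable set for which $U=K(S)$ has the least possible dimension $m$. Then $U$ has a basis $b^1,\dots,b^m$ with pairwise disjoint supports, and $r_i\ne0$ for every $i$ in these supports.*

*Proof.* Let $I$ be the set of coordinates that do not vanish identically on $U$. For $i\in I$ define a linear functional on $U$ by $g_i(u)=r_iu_i$. Since $r\perp U$, we have $\sum_{i\in I}g_i=0$.

*Claim. Let $i\in I$, and suppose that $-g_i=\sum_{h\in H}\lambda_hg_h$, where $H\subseteq I$, all $\lambda_h>0$, and the $g_h$ with $h\in H$ are linearly independent. Then $|H|=1$.*

Independence forces $i\notin H$. Put $C=H\cup\{i\}$ and $\lambda_i=1$, so that $\sum_C\lambda_hg_h=0$. Every $u\in K(S\cup C)$ lies in $U$ and satisfies
$$0\ \ge\ \sum_{h\in C}\lambda_h\big((r_h+u_h)^2-r_h^2\big)=2\sum_{h\in C}\lambda_hg_h(u)+\sum_{h\in C}\lambda_hu_h^2=\sum_{h\in C}\lambda_hu_h^2.$$
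Therefore $K(S\cup C)=\{u\in U: u_h=0\text{ for all }h\in C\}$, the inclusion from right to left being immediate. This is a subspace of $U$. Its codimension $c$ in $U$ is at least $|H|$ by independence, and at least $1$ because $i\in I$. If $|H|\ne1$, then
$$|C|=|H|+1\le\tfrac32\max\{|H|,1\}\le\rho c.\tag{4}$$
So $S\cup C$ is affordable and $\dim K(S\cup C)<m$, a contradiction. This proves the claim.

*Every $g_i$ has an opposite.* Apply Lemma 4 to $-g_i=\sum_{h\in I\setminus\{i\}}g_h$. By the claim, the resulting representation has exactly one term. Hence $g_i\ne0$, and some $g_{i'}$ is a negative multiple of $g_i$. In particular $r_i\neq0$ for all $i\in I$. The only common zero of the $g_i$ is therefore $u=0$, so they span the dual of $U$.

*The $g_i$ lie on $m$ lines.* Choose a basis of the dual of $U$ among the $g_i$, and let $b^1,\dots,b^m$ be the corresponding dual basis of $U$. Given $i\in I$, expand $-g_i$ in the chosen functionals and drop the zero terms. Wherever a coefficient is negative, replace the functional by an opposite one. This writes $-g_i$ as a strictly positive combination of independent $g_h$, so by the claim the expansion has exactly one term. Thus $g_i(b^l)=r_ib^l_i$ is nonzero for exactly one $l$. Hence the supports of the $b^l$ partition $I$. □

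## 5. Theorem A

**Theorem 8** (Theorem A, restated). *If $d\ge1$ and $\rho=n/d$ lies in $[3/2,2]$, then $F_w(d,n)=3-\rho$.*

*Proof.* Proposition 5 gives the lower bound. For the upper bound, fix a dataset and take $S$, $U$ and $b^1,\dots,b^m$ from Proposition 7; the case $m=0$ is allowed. We construct a vector $p$ and a set $T$ that traps it.

*The vector.* For each $l$, choose an index $i_l$ in the support of $b^l$ that maximises $|b^l_i/r_i|$. Rescale $b^l$ so that $b^l_{i_l}=-r_{i_l}$. Then $|b^l_i|\le|r_i|$ for all $i$, and since the supports are disjoint,
$$\sum_{l=1}^m\|b^l\|^2\le\|r\|^2.$$
Number the $b^l$ in order of nondecreasing norm, and put
$$t=\lfloor(2-\rho)m\rfloor,\qquad p=r+b^1+\dots+b^t\in V.$$
The summands of $p$ are pairwise orthogonal. The $t$ smallest of the $m$ numbers $\|b^l\|^2$ make up at most a fraction $2-\rho$ of their sum. Hence
$$\|p\|^2\le(3-\rho)\|r\|^2.\tag{5}$$

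*The set.* The sum $\sum_ir_ib^l_i$ is zero by (2), and its term at $i_l$ is negative. So there is an index $j_l$ with $r_{j_l}b^l_{j_l}>0$. Put
$$T=S\cup\{i_1,\dots,i_m\}\cup\{j_{t+1},\dots,j_m\}.$$
By (3), $|T|\le|S|+2m-t<|S|+\rho m+1\le n+1$, so $|T|\le n$.

*The set traps the vector.* Let $v\in V$ satisfy $|v_i|\le|p_i|$ for all $i\in T$. Each coordinate in $S$ is bounded on the linear space $U=K(S)$, and therefore vanishes on it. So $p$ agrees with $r$ on $S$, which gives $v-r\in K(S)$. Write $v=r+\sum_lc_lb^l$. Then $v_{i_l}=(1-c_l)r_{i_l}$, with $r_{i_l}\ne0$.

- If $l\le t$, then $p_{i_l}=0$, which forces $c_l=1$.
- If $l>t$, then $p$ agrees with $r$ at $i_l$ and at $j_l$. The inequality at $i_l$ gives $c_l\ge0$. The inequality at $j_l$, where $r$ and $b^l$ have the same sign, gives $c_l\le0$.

Hence $v=p$. Lemma 3, together with (5) and (2), now yields $L_D^*(n;A^*)\le(3-\rho)L_D^*$. If $L_D^*=0$, this makes the ratio in (1) equal to $0/0=1\le 3-\rho$. □

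**Remark 9.** The hypothesis $\rho\ge3/2$ matters only in (4), where it pays for three points that remove two dimensions. The upper bound never uses the minimum-norm rule, so it holds for every learner that returns a minimiser of $F$. It also holds when $L_D$ averages with unequal masses $\pi_i>0$, as in [5]: multiply $(x_i,y_i)$ by $\sqrt{N\pi_i}$.

## Acknowledgement of provenance

The question comes from [1, 2], the value and the lower bound from [3], and the theorem from [4, 5]. Lowering the dimension with a positive circuit or a zero-residual point is an idea found in [3, 4], and the anchors of [5] serve the same purpose. Taking the nearest point on the cheapest lines and an opposite pair on the others is Zhang's argument for $n=2d-1$, extended to several lines in [4, 5].

Lemma 3 is a least-squares form of the theorem of Arrow, Barankin and Blackwell [6], that the optima of strictly positive weighted sums are dense among the Pareto optima of a compact convex set. The point $q(\varepsilon)$ in its proof is an analytic centre in the sense of Sonnevend [7]. Related realisation lemmas for particular supports of $d+1$ points appear in [3] and [5]. Proposition 7 has a graph-theoretic analogue in the cycle-contraction method of Khuller, Raghavachari and Young [8], where contracting all long directed cycles leaves a doubled tree.

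What this note contributes is the reduction of the whole upper bound to trapping, the extremal choice under (3), and the direct derivation of the disjointly supported basis from that choice.

## References

[1] S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff, *Data Selection for ERMs*, arXiv:2504.14572v2 (2025).

[2] S. Hanneke, S. Moran, A. Shlimovich and A. Yehudayoff, *Open Problem: Data Selection for Regression Tasks*, Proceedings of Machine Learning Research **291** (COLT 2025), 6225–6229.

[3] G. Zhang, *Exact Risk Ratios for Weighted Data Selection in Linear Regression*, arXiv:2608.28007 (August 2026; revised text dated 2 October 2026).

[4] Korea Superintelligence Labs, *The upper half of the weighted data-selection gap: $F_w(d,n)=1+(2d-n)/d$ for $2n\ge3d$*, manuscript dated 3 September 2026.

[5] Z. Liu and H. Wang, *Weighted Data Selection: Sharp Upper-Half and Five-Dimensional Laws*, arXiv:2610.00101 (2026). The account in §1.4 follows its main text; the appendix containing the detailed upper-half proof was not consulted.

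[6] K. J. Arrow, E. W. Barankin and D. Blackwell, *Admissible points of convex sets*, Contributions to the Theory of Games, vol. 2, Annals of Mathematics Studies **28**, Princeton University Press, 1953, 87–91.

[7] G. Sonnevend, *An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming*, System Modelling and Optimization, Lecture Notes in Control and Information Sciences **84**, Springer, 1986.

[8] S. Khuller, B. Raghavachari and N. Young, *Approximating the minimum equivalent digraph*, SIAM J. Comput. **24** (1995), no. 4, 859–872.
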